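# Smallest variance of the monotone function estimator under finitely dependent inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model $Y_t=g(Z_t)$ is considered, where $g$ is unknown and strictly increasing and the unobserved input has a known marginal distribution. Zhang, Politis, Liu and Pan estimate $g(x)$ by a sample quantile. We ask how small the asymptotic variance of this estimator can be when the input is stationary and $m$-dependent, assuming that $g$ and the marginal distribution function have positive continuous derivatives. For block factors of order $m$, which include moving averages, the smallest variance at a fixed point has order $m^{-1}$. For general $m$-dependent inputs it is much smaller: a lower bound of order $m^{-3}$ is proved, and an input attaining it up to a factor $(\log m)^{10}$ is constructed. This gain is available at several points at once, at a price determined by their spacing. It is not available for confidence bands, whose normalized width is at least of order $m^{-1/2}$. For block factors the optimal width has order $\sqrt{\log m/m}$.

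## 1 Introduction and assumptions

### 1.1 Introduction

This article concerns the model and the estimator of Zhang, Politis, Liu and Pan [1],

$$
Y_t=g(Z_t),\quad t=1,\dots,n,\qquad \widehat g(x)=\xi_n^Y(F_Z(x)). \tag{1}
$$

The transfer function $g$ is strictly increasing, $F_Z$ is the known marginal distribution of the input, and $\xi_n^Y$ is the sample quantile function of the output. Dependence in the input changes the asymptotic variance of $\widehat g$, and we study how far it can lower that variance. Three examples motivate the question.

**Example 1.** An amplifier is calibrated with a random test signal, as in [1, Example 2]. The estimator uses only the marginal law of the signal, so the experimenter is free to choose its serial dependence. It is natural to ask what accuracy a stationary signal with a memory of $m$ steps can deliver.

**Example 2.** Let $F_Z$ be standard normal and let the input consist of independent pairs $(Z,-Z)$. For smooth $g$, the error of $\widehat g(0)$ is then $O_P(1/n)$. This input is not stationary, and after a random shift it is stationary but not mixing. Perfect balance is therefore obtained here by leaving the time series framework of [1].

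**Example 3.** The proof of the subsampling theorem in [1, Theorem 6] calls for a non-degenerate limit of $\sqrt n(\widehat g(x)-g(x))$, but leaves its variance unspecified. The theorem is illustrated with an MA(10) input. One would like to know how close to zero the variance can be for inputs of this kind.

The answer depends on whether the input is a block factor, that is, a function of a sliding window of $m+1$ i.i.d. variables. Under the smoothness assumption of Section 1.2, with $n\to\infty$ first, we obtain the following orders in $m$ for the estimator (1).

| Stationary input | Smallest variance at a fixed point | Narrowest band on a fixed interval |
|---|---|---|
| Block factor of order $m$ | $m^{-1}$ | $\sqrt{\log m/m}$ |
| Any $m$-dependent sequence | between $m^{-3}$ and $m^{-3}(\log m)^{10}$ | between $m^{-1/2}$ and $\sqrt{\log m/m}$ |

The main result is the exponent 3. More generally, consider quantile levels whose smallest spacing, counting the endpoints $0$ and $1$, is $\Delta\ge1/m$. Theorem 4 shows that the optimal value of the largest variance over these levels is $\Delta^{-2}m^{-3}$, up to the same logarithmic factor.

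Asymptotic normality of sample quantiles for $m$-dependent data is due to Sen [2], and linear processes are treated by Wu [3]. The closest work on small variances is qualitative. Janson [4] characterizes the $m$-dependent sequences with zero long-run variance. Aizenman, Goldstein and Lebowitz [5] show that bounded fluctuations in one dimension force a periodic component. We know of no earlier determination of the order in $m$. Our lower bounds adapt the slow twist of Lieb, Schultz and Mattis [6] and the martingale decomposition of Gordin [7]. The block factor construction combines stratified sampling [8] with the winnowing rule of [9].

One-dependent sequences that are not two-block factors were found by Aaronson, Gilat, Keane and de Valk [10]. Examples that are not block factors of any order appear in [11, 12]. As in [10], we write down weights that factorize exactly and then prove that they are nonnegative. Our weights are a lattice Gaussian corrected by a multiplier of Strang–Fix type [13]. The positivity proof uses Maurey's random sparsification [14] and a ratio induction of the kind used for the Lovász local lemma [15].

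Section 2 proves the lower bounds. Section 3 attains them for block factors, Section 4 gives the main construction, and Section 5 concludes.

### 1.2 Notations and assumptions

Put $U_t=F_Z(Z_t)$. For $K=Y,U$, let $F_n^K$ be the empirical distribution function of $K_1,\dots,K_n$, and let $\xi_n^K(p)=\inf\{y:F_n^K(y)\ge p\}$.

**Assumption D1.** $(Z_t)_{t\in\mathbb Z}$ is strictly stationary, $F_Z$ is continuous, and $(Z_t)_{t\le0}$ is independent of $(Z_t)_{t>m}$. Here $m\ge1$.

**Assumption D2.** D1 holds, and $Z_t=\Psi(\epsilon_{t-m},\dots,\epsilon_t)$ for a measurable $\Psi$ and i.i.d. random elements $\epsilon_t$.

**Assumption S1.** $g$ is strictly increasing. On a neighborhood of $[x_1,x_2]$, the derivatives $g'$ and $f_Z=F_Z'$ exist and are positive and continuous.

Under D1, let $\mathbb G$ be the centered Gaussian process on $[0,1]$ with

$$
E\,\mathbb G(p)\mathbb G(q)=\sum_{|k|\le m}\operatorname{Cov}(\mathbf 1_{U_0\le p},\mathbf 1_{U_k\le q}). \tag{2}
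$$

| Notation | Meaning |
|---|---|
| $\sigma^2(p)$ | $E\,\mathbb G(p)^2$, the long-run variance of $\mathbf 1_{U_t\le p}$ |
| $\Gamma(J)$ | $E\sup_{p\in J}\lvert\mathbb G(p)\rvert$, for a closed interval $J\subset[0,1]$ |
| $c,\ C$ | Positive absolute constants, which may change between lines |
| $\mathrm i$ | The imaginary unit |

A sequence $(N_j)$, stationary or not, is one-dependent if $(N_j)_{j<k}$ and $(N_j)_{j>k}$ are independent for every $k$. In the constructions it suffices to produce uniform variables $U_t$, because $Z_t=F_Z^{-1}(U_t)$ then has any prescribed continuous marginal.

## 2 Lower bounds for dependent inputs

We begin with two lemmas. The first is standard and relates $\sigma^2$ and $\Gamma$ to the estimator.

**Lemma 1.** Suppose D1 and S1. In the uniform norm on $[x_1,x_2]$,

$$
\sqrt n\,\frac{f_Z(x)}{g'(x)}\big(\widehat g(x)-g(x)\big)\Rightarrow-\mathbb G(F_Z(x)).
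$$

*Proof.* For a stationary uniform sequence whose $\phi$-mixing coefficients satisfy $\sum k^2\phi_k^{1/2}<\infty$, the empirical process converges weakly to a continuous centered Gaussian process with the long-run covariance [16, Theorem 22.1]. Thus $\sqrt n(F_n^U(p)-p)\Rightarrow\mathbb G(p)$. Inversion changes the sign of a continuous limit [17], so $\sqrt n(\xi_n^U(p)-p)\Rightarrow-\mathbb G(p)$. Almost surely $\widehat g(x)=g\circ F_Z^{-1}(\xi_n^U(F_Z(x)))$, and the mean value theorem finishes the proof. ∎

The asymptotic variance of $\widehat g(x)$ is therefore $\sigma^2(F_Z(x))\,g'(x)^2/f_Z(x)^2$. For a band of the shape used in [1, Corollary 1], the exact asymptotic critical value is a quantile of $\sup_J|\mathbb G|$, where $J=[F_Z(x_1),F_Z(x_2)]$. At a fixed confidence level of at least $1/2$, this quantile is comparable to $\Gamma(J)$ [18, Section 3.1]. We use $\Gamma(J)$ as the normalized width of the band.

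**Lemma 2.** Let $0<d\le1/2$ and $z\in\mathbb C$. Suppose that real random variables $T_n$ satisfy $Ee^{2\pi\mathrm iT_n}=ze^{-2\pi\mathrm ind}$ for all $n\ge m$. Then $ET_n^2\ge1/(2\pi^2)$ for some $n\in[m,m+1/d]$.

*Proof.* As $n$ runs from $m$ to $m+\lfloor1/d\rfloor$, the point $ze^{-2\pi\mathrm ind}$ turns in steps of angle at most $\pi$, through a total angle of at least $\pi$. It cannot stay in the open right half-plane. Hence, for some such $n$, we have $1\le E(1-\cos2\pi T_n)\le2\pi^2ET_n^2$. ∎

### 2.1 Point-wise variance

**Theorem 1.** Let $0\le p<q\le1$ with $d=q-p\le1/2$, and put $v=E(\mathbb G(q)-\mathbb G(p))^2$.

1. Under D1, $\displaystyle v\ge\frac1{4\pi^2(3d^{-1}+80d^2m^3)}$.
2. Under D2, $\displaystyle v\ge\frac1{2\pi^2(d^{-1}+m)}$.

For $0<p<1$, the same bounds hold for $\sigma^2(p)$ with $d=\min(p,1-p)$.

*Proof.* Let $X_t=\mathbf 1_{p<U_t\le q}-d$ and $\gamma_k=EX_0X_k$. Then $v=\sum_{|k|\le m}\gamma_k$ and $\gamma_k\ge-d^2$. Also,

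$$
X_1+\dots+X_n\equiv-nd\pmod 1. \tag{3}
$$

For part 1, put

$$
\ell=\lceil8\pi^2d^2m^3\rceil,\qquad h_t=\big(1-\operatorname{dist}(t,[1,n])/\ell\big)_+,\qquad T_n=\sum_th_tX_t .
$$

When $n\ge m$, the sums over $t\le0$ and over $t>n$ are independent, and their laws do not depend on $n$. By (3), Lemma 2 applies.

We have $\sum_th_t^2\le n+\ell$ and $\sum_t(h_{t+k}-h_t)^2\le k^2\sum_t(h_{t+1}-h_t)^2=2k^2/\ell$. Therefore

$$
ET_n^2=v\sum_th_t^2-\sum_{k=1}^m\gamma_k\sum_t(h_{t+k}-h_t)^2\le v(n+\ell)+\frac{2d^2m^3}{\ell}\le v(n+\ell)+\frac1{4\pi^2}.
$$

Lemma 2 gives $v(m+d^{-1}+\ell)\ge1/(4\pi^2)$. Part 1 follows from $m\le d^{-1}+d^2m^3$ and $\ell\le d^{-1}+79d^2m^3$.

For part 2, let $\mathcal F_t=\sigma(\epsilon_s:s\le t)$ and $G_t=\sum_{k=1}^mE(X_{t+k}\mid\mathcal F_t)$. This is a bounded function of $\epsilon_{t-m+1},\dots,\epsilon_t$. Since $E(X_{t+m}\mid\mathcal F_{t-1})=0$, the variables $X_t+G_t-G_{t-1}$ are stationary martingale differences. Their variance is $v$, because $G_t$ is bounded. Thus

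$$
T_n=X_1+\dots+X_n+G_n-G_0
$$

has $ET_n^2=nv$. For $n\ge m$, the variables $G_0$ and $G_n$ are i.i.d., so Lemma 2 applies with $z=|Ee^{2\pi\mathrm iG_0}|^2$. This proves part 2.

The last assertion follows from $\mathbb G(0)=\mathbb G(1)=0$. ∎

### 2.2 Confidence bands

**Corollary 1.** Suppose $m|J|\ge2$. Under D1, $\Gamma(J)\ge c/\sqrt m$. Under D2, $\Gamma(J)\ge c\sqrt{\log(m|J|)/m}$.

*Proof.* Take $N=\lfloor m|J|/2\rfloor+1$ points of $J$ with spacing $1/m$. Their mutual distances lie in $[1/m,1/2]$, and $N\ge\max(2,\sqrt{m|J|})$. Part 1 of Theorem 1, applied to two neighboring points, gives the first claim.

Under D2, the values of $\mathbb G$ at any two of these points are at $L^2$ distance at least $1/(2\pi\sqrt m)$. Sudakov's inequality [18, Theorem 3.18] states that $N$ centered jointly Gaussian variables at mutual distances at least $\varepsilon$ have expected maximum at least $c\varepsilon\sqrt{\log N}$. This gives the second claim. ∎

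## 3 Construction of block factor inputs

We next show that both bounds under D2 have the right order. Here and in Section 4.3, a random set of integers, called cuts, divides $\mathbb Z$ into blocks $(s,s']$, where $s<s'$ are consecutive cuts.

**Theorem 2.** For every $m\ge2$ and every continuous $F_Z$, there is an input satisfying D2 with

$$
\sup_p\sigma^2(p)\le\frac2m,\qquad\Gamma([0,1])\le C\sqrt{\frac{\log m}m}.
$$

*Proof.* Let $\zeta_t,\zeta_t',\zeta_t''$ be independent uniform variables, and put $L=\lceil m/4\rceil$. Call $t$ a cut if $\zeta_t$ is the largest value in some window of $L$ consecutive sites. Every block then has length at most $L$.

The position of the maximum is nondecreasing as the window slides. It changes exactly when the maximum over the union of two successive windows is at an end of that union. The density of cuts is therefore $2/(L+1)$.

If $t$ lies in a block of length $\ell$ and $\zeta_t'$ has rank $r_t$ within the block, set $U_t=(r_t-\zeta_t'')/\ell$. This uses only the variables indexed by $[t-2L+1,t+2L-2]$, an interval of at most $m+1$ sites. After relabelling the innovations, D2 holds.

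Given the cuts, each $U_t$ is uniform and the blocks are independent. A block of length $\ell$ contains one independent uniform point in each of $\ell$ equal strata. Its number of points below $p$ has variance at most $1/4$. Its number of points in $(p,q]$ is a sum of independent indicators and has variance at most $\ell(q-p)$. The two incomplete blocks of a sample contribute a bounded amount, so

$$
\sigma^2(p)\le\frac1{2(L+1)}\le\frac2m,\qquad E(\mathbb G(q)-\mathbb G(p))^2\le|q-p|.
$$

Dudley's inequality bounds the expected supremum by a constant times the integral of the square root of the metric entropy [18, Theorem 11.17]. Since $\mathbb G(0)=0$, it gives

$$
\Gamma([0,1])\le C\int_0^{\sqrt{8/m}}\sqrt{\log(1+\varepsilon^{-2})}\,d\varepsilon\le C\sqrt{\log m/m}.\qquad∎
$$

**Example 4 (normal MA data).** At the median, the order $1/m$ is attained by a linear input of the type studied in [1]. Let $\varrho$ be the Parzen covariance function. It equals $1-6u^2+6|u|^3$ for $|u|\le1/2$, and $2(1-|u|)_+^3$ otherwise. By the Fejér–Riesz theorem, $(-1)^k\varrho(k/(m+1))$ is the autocorrelation of a Gaussian MA($m$) sequence. With $\psi=\arcsin\varrho$, Sheppard's formula gives

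$$
\sigma^2(1/2)=\frac1{2\pi}\sum_k(-1)^k\psi\Big(\frac k{m+1}\Big).
$$

On $[0,1/2]$ we have $\psi(u)=\pi/2-2\arcsin\big(u\sqrt{3(1-u)}\big)$. Hence $\psi$ is continuous and piecewise $C^2$, and $\psi'$ has finite total variation $V$. The alternating sum equals $-1/4$ times the alternating sum of second differences, whose absolute values add up to at most $V/(m+1)$. Thus $\sigma^2(1/2)\le V/(8\pi(m+1))$.

## 4 Construction of general $m$-dependent inputs

The idea is as follows. Take independent normal variables of standard deviation $A$, form their successive differences, and add independent normal noise of standard deviation $\tau$. The result is one-dependent and has long-run variance $\tau^2$. We need an integer-valued version, and rounding would add too much variance. However, each coordinate has conditional variance at least $2A\tau$ given all the others. When $A\tau$ is large, the density is smooth on the scale of the integers, even if $\tau$ is tiny. We can then restrict the density to the lattice and correct the small errors that result.

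Let $B$ be a sufficiently large integer, and set

$$
R=\lceil7\log B\rceil,\quad\eta=3^{-R},\quad\lambda=\frac1{100R},\quad\omega=\frac{\lambda^2}{3R},\quad A=\frac B{10\sqrt R},\quad\tau=\frac1{2A\omega}.
$$

Then $\eta\le B^{-7}$ and $\tau^2\le C(\log B)^7/B^2$. Define the tridiagonal matrix $\Sigma=\Sigma_n$ by

$$
\theta^T\Sigma\theta=\tau^2\sum_{j=1}^n\theta_j^2+A^2\sum_{j=0}^n(\theta_{j+1}-\theta_j)^2,\qquad\theta_0=\theta_{n+1}=0,
$$

and let $\varphi_n$ be the $N(0,\Sigma_n)$ density. By the Cauchy–Schwarz inequality,

$$
\theta_j^2\le\frac12\sum_k|\theta_{k+1}^2-\theta_k^2|\le\Big(\sum_k\theta_k^2\sum_k(\theta_{k+1}-\theta_k)^2\Big)^{1/2}\le\frac{\theta^T\Sigma\theta}{2A\tau}.
$$

Consequently, for all $n$ and $j$,

$$
(\Sigma^{-1})_{jj}=\max_{\theta\ne0}\frac{\theta_j^2}{\theta^T\Sigma\theta}\le\omega. \tag{4}
$$

### 4.1 A signed one-dependent model

Define the entire functions

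$$
s(\theta)=\Big(\frac{\sin(\theta/2)}{\theta/2}\Big)^4,\qquad\kappa(\theta)=1-(1-s(\theta))^R.
$$

At the origin, $\kappa(\theta)=1+O(\theta^4)$. At each nonzero multiple of $2\pi$, $\kappa$ has a zero of order four.

**Lemma 3.** Let $a,b$ be real with $|b|\le\lambda$. Then $|\kappa(a+\mathrm ib)|\le1+\eta$. If also $|a|\le1$, then $|\kappa(a+\mathrm ib)-1|\le\eta$.

*Proof.* The function $s$ is the characteristic function of a variable bounded by $2$ with variance $1/3$. Hence

$$
|s(a+\mathrm ib)-s(a)|\le e^{2\lambda}-1\le\frac1{25R},
$$

and $u=1-s(a)$ satisfies $0\le u\le\min(1,a^2/6)$.

If $u\le1/4$, which includes the case $|a|\le1$, then $|1-s(a+\mathrm ib)|\le1/3$ and $|\kappa(a+\mathrm ib)-1|\le\eta$. If $u>1/4$, then $(1-s(a+\mathrm ib))^R=u^R(1+z)$ with $|z|\le e^{4/25}-1<1$. In that case $|\kappa(a+\mathrm ib)|\le1-u^R+u^R|z|\le1$. ∎

Put $w_0=1$ and, for $y\in\mathbb R^n$,

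$$
w_n(y)=\frac1{(2\pi)^n}\int_{\mathbb R^n}e^{-\mathrm i\langle\theta,y\rangle-\theta^T\Sigma\theta/2}\prod_{j=1}^n\kappa(\theta_j)\,d\theta. \tag{5}
$$

This is a real Schwartz function, which may take negative values.

**Lemma 4.**

1. Summing $w_n(y)$ over $y_j$ in any translate of $\mathbb Z$ gives $w_{j-1}(y_1,\dots,y_{j-1})\,w_{n-j}(y_{j+1},\dots,y_n)$.
2. On any translate of $\mathbb Z^n$, the weights $w_n$ have total mass $1$, first moments $0$ and second moment matrix $\Sigma$.
3. Let $\Theta\sim N(0,\Sigma^{-1})$ and $Q(b)=b^T\Sigma b/2-\langle b,y\rangle$. For every $b\in[-\lambda,\lambda]^n$,

$$
w_n(y)=\varphi_n(0)\,e^{Q(b)}\,E\Big[e^{-\mathrm i\langle\Theta,y-\Sigma b\rangle}\prod_j\kappa(\Theta_j-\mathrm ib_j)\Big]. \tag{6}
$$

*Proof.* Apply Poisson summation in $y_j$. The zeros of $\kappa$ remove all nonzero frequencies, so the sum equals the integral over $y_j$. Integration sets $\theta_j=0$, and the Fourier transform then factorizes because $\Sigma$ is tridiagonal. This proves part 1.

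For part 2, apply Poisson summation to $w_n$ times a monomial of degree at most two. Its Fourier transform still vanishes on $2\pi\mathbb Z^n\setminus\{0\}$. At the origin, $\kappa$ does not affect derivatives of order at most two.

For part 3, move the contour in (5) from $\theta$ to $\theta-\mathrm ib$. This is allowed because $\kappa$ is entire and bounded in the strip. ∎

Now fix sets $\mathcal C_j$, each contained in a translate of $\mathbb Z$. For a finite integer interval $I$, write

$$
W_I=\sum_{y\in\prod_{j\in I}\mathcal C_j}w_{|I|}(y),\qquad\Phi_I=\sum_{y\in\prod_{j\in I}\mathcal C_j}\varphi_{|I|}(y).
$$

For a general finite set of integers, define $W$ and $\Phi$ as products over its maximal intervals. Empty products equal $1$.

The next lemma bounds the error of the signed model by Gaussian weights in which some coordinates have been erased. It holds for intervals of every length.

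**Lemma 5.** For every finite interval $I$,

$$
|W_I-\Phi_I|\le\sum_{\emptyset\ne T\subset I}(24\eta)^{|T|}\,\Phi_{I\setminus T}.
$$

*Proof.* Let $I=\{1,\dots,n\}$ and $h=\lambda/\omega$. We first prove that, for every $y$,

$$
|w_n(y)-\varphi_n(y)|\le2\sum_{(S,z)\ne(\emptyset,0)}(3\eta)^{|S|}\,\eta^{\|z\|_1}\,\varphi_n(y-hz), \tag{7}
$$

where $S\subset I$ and $z\in\mathbb Z^n$.

*Case 1: $\|\Sigma^{-1}y\|_\infty\le\lambda$.* Taking $b=\Sigma^{-1}y$ in (6) gives $w_n(y)=\varphi_n(y)E\prod_j\kappa(\Theta_j-\mathrm ib_j)$. By Lemma 3 and (4),

$$
E|\kappa(\Theta_j-\mathrm ib_j)-1|\le\eta+3P(|\Theta_j|>1)\le\eta+6e^{-1/(2\omega)}\le2\eta.
$$

Telescoping the product yields

$$
|w_n(y)-\varphi_n(y)|\le2n\eta(1+\eta)^{n-1}\varphi_n(y)\le\big((1+3\eta)^n-1\big)\varphi_n(y).
$$

The terms of (7) with $z=0$ cover this bound.

*Case 2: $\|\Sigma^{-1}y\|_\infty>\lambda$.* Let $b$ minimize $Q$ on $[-\lambda,\lambda]^n$, and put $u=y-\Sigma b=-\nabla Q(b)$. By optimality, $b_j=\lambda\operatorname{sign}u_j$ whenever $u_j\ne0$. Therefore $\langle b,u\rangle=\lambda\|u\|_1$, and

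$$
M:=\varphi_n(0)e^{Q(b)}=\varphi_n(y-u)\,e^{-\lambda\|u\|_1}.
$$

The unconstrained minimizer of $Q$ lies outside the cube, so $M>\varphi_n(y)$. Together with (6) and Lemma 3, this gives

$$
|w_n(y)-\varphi_n(y)|\le2(1+\eta)^nM.
$$

Round each $u_j/h$ independently to one of its two neighboring integers $z_j$, with $Ez_j=u_j/h$. Then $E|z_j|=|u_j|/h$ and $\operatorname{Var}z_j\le|u_j|/h$. Since $\log\varphi_n$ is quadratic, (4) implies

$$
E\log\big(\eta^{\|z\|_1}\varphi_n(y-hz)\big)\ge\log\varphi_n(y-u)-\Big(\frac{\omega h}2+\frac{R\log3}h\Big)\|u\|_1\ge\log M.
$$

The last step holds because the coefficient in parentheses is $\lambda/2+\lambda(\log3)/3<\lambda$. Hence some $z\in\mathbb Z^n$ satisfies $\eta^{\|z\|_1}\varphi_n(y-hz)\ge M$. This $z$ is nonzero, since $M>\varphi_n(y)$. The terms of (7) with this $z$ cover the bound, and (7) is proved.

It remains to sum (7) over $y\in\prod_j\mathcal C_j$. For a given pair $(S,z)$, put $T=S\cup\operatorname{supp}z$, and enlarge $\mathcal C_j$ to a full translate of $\mathbb Z$ for $j\in T$.

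By (4), a coordinate of $N(0,\Sigma)$ has conditional variance at least $1/\omega\ge1$ given any set of other coordinates. A normal density with variance at least $1$ sums to at most $2$ over a translate of $\mathbb Z$. Summing out the coordinates in $T$ one at a time therefore gives

$$
\sum_{y\in\prod_j\mathcal C_j}\varphi_n(y-hz)\le2^{|T|}\Phi_{I\setminus T}.
$$

The coefficients $(3\eta)^{|S|}\eta^{\|z\|_1}$ of all pairs with a given $T$ add up to

$$
\Big((1+3\eta)\frac{1+\eta}{1-\eta}-1\Big)^{|T|}\le(6\eta)^{|T|}.
$$

Finally, $2(12\eta)^{|T|}\le(24\eta)^{|T|}$ for $T\ne\emptyset$. ∎

### 4.2 Positivity

We now show that a small rate of erasures makes all the weights nonnegative.

**Lemma 6.** If $\beta\ge144\eta$, then $\sum_{T\subset I}\beta^{|T|}W_{I\setminus T}\ge0$ for every finite interval $I$.

*Proof.* Let $I=\{1,\dots,n\}$. Define strictly upper triangular matrices indexed by $0,\dots,n+1$ by

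$$
\mathsf W_{ab}=W_{\{a+1,\dots,b-1\}},\qquad\mathsf F_{ab}=\Phi_{\{a+1,\dots,b-1\}}\qquad(a<b).
$$

Lemma 5 says that $|\mathsf W-\mathsf F|\le\sum_{r\ge1}(24\eta)^r\mathsf F^{r+1}$, entry by entry.

Define a row vector $v$ by $v_0=1$ and $v_b=\beta\sum_{a<b}v_a\mathsf W_{ab}$ for $b\ge1$. The sum in the lemma equals $v_{n+1}/\beta$. We prove by induction on $b$ that

$$
0\le(v\mathsf F)_b\le(2/\beta)\,v_b. \tag{8}
$$

This is clear for $b=0$. Suppose it holds for all $a<b$. Then $v_a\ge0$ for $a<b$, so $(v\mathsf F)_b\ge0$. For $r\ge1$,

$$
(v\mathsf F^{r+1})_b=\sum_{a<b}(v\mathsf F)_a(\mathsf F^r)_{ab}\le\frac2\beta(v\mathsf F^r)_b.
$$

Iterating gives $(v\mathsf F^{r+1})_b\le(2/\beta)^r(v\mathsf F)_b$. Since $48\eta/\beta\le1/3$,

$$
v_b\ge\beta(v\mathsf F)_b\Big(1-\sum_{r\ge1}(48\eta/\beta)^r\Big)\ge\frac\beta2(v\mathsf F)_b.
$$

This proves (8), and in particular $v_{n+1}\ge0$. ∎

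**Theorem 3.** There is an absolute constant $B_0$ with the following property. For every integer $B\ge B_0$ and every real sequence $(\mu_j)_{j\in\mathbb Z}$, there is a one-dependent integer-valued sequence $(N_j)$ such that:

1. $EN_j=\mu_j$ and $|N_j-\mu_j|\le B+2$;
2. $\operatorname{Var}(N_{j+1}+\dots+N_{j+n})\le B^2+Cn(\log B)^7/B^2$ for all $j$ and $n$;
3. the law of $(N_{j+1},\dots,N_{j+n})$ is a Borel function of $(\mu_{j+1},\dots,\mu_{j+n})$, and this function does not depend on $j$.

*Proof.* Let $\mathcal A_j$ be the set of $2B+1$ integers within distance $B$ of $\lfloor\mu_j\rfloor$. Let $\pi_j$ send each integer to the nearest point of $\mathcal A_j$. For a word $a$ with $a_j\in\mathcal A_j$, define the weights $W(a)$ using the sets

$$
\mathcal C_j=\{x-\mu_j:\ x\in\mathbb Z,\ \pi_j(x)=a_j\}.
$$

With $\delta=B^{-5}$, set

$$
P_I(a)=\sum_{T\subset I}(1-\delta)^{|I\setminus T|}\Big(\frac\delta{2B+1}\Big)^{|T|}W_{I\setminus T}(a). \tag{9}
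$$

Formally, we clip the signed model and then replace each coordinate, with probability $\delta$, by a uniform element of $\mathcal A_j$.

Expression (9) is $(1-\delta)^{|I|}$ times the sum in Lemma 6, with

$$
\beta=\frac\delta{(1-\delta)(2B+1)}\ge\frac{B^{-6}}3\ge144\eta.
$$

Hence $P_I(a)\ge0$. By part 1 of Lemma 4,

$$
\sum_{a_j}P_I(a)=P_{I\cap(-\infty,j)}(a)\,P_{I\cap(j,\infty)}(a),\qquad P_\emptyset=1.
$$

Thus the $P_I$ are consistent probability distributions. Their Kolmogorov extension $(N_j')$ is one-dependent and has property 3.

To compute moments, take $n\le2$ and $b_j=(\sqrt R/A)\operatorname{sign}y_j$ in (6). For large $B$, we have $|b_j|\le10R/B\le\lambda$ and $b^T\Sigma b/2\le5R$. Therefore $|w_n(y)|\le2\exp(5R-10R\|y\|_1/B)$. On any translate of $\mathbb Z^n$, this gives

$$
\sum_{\|y\|_\infty\ge B}(1+\|y\|_1)^2|w_n(y)|\le CB^4e^{-5R}\le CB^{-31}.
$$

Clipping thus changes the moments in part 2 of Lemma 4 by $O(B^{-31})$. The replacements change the first moments about $\mu_j$ by $O(\delta)$, and the second moments by $O(\delta B^2)$. Uniformly in the means, $e_j:=EN_j'-\mu_j=O(B^{-5})$ and

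$$
\operatorname{Var}N_j'=2A^2+\tau^2+O(B^{-3}),\qquad\operatorname{Cov}(N_j',N_{j+1}')=-A^2+O(B^{-3}). \tag{10}
$$

The number $e_j$ depends only on $\mu_j$. Obtain $N_j$ by adding to $N_j'$ an independent variable that equals $-\operatorname{sign}e_j$ with probability $|e_j|$, and $0$ otherwise. This gives property 1 and preserves one-dependence, property 3 and (10). The variance of a sum of $n$ consecutive terms is $2A^2+n(\tau^2+O(B^{-3}))$, which proves property 2. ∎

### 4.3 Optimal variance at prescribed points

**Theorem 4.** Let $m\ge2$ and $k\ge1$, and let $0=p_0<p_1<\dots<p_k<p_{k+1}=1$. Suppose that $\Delta=\min_{0\le i\le k}(p_{i+1}-p_i)\ge1/m$. For every continuous $F_Z$,

$$
\frac c{\Delta^2m^3}\ \le\ \inf\ \max_{1\le i\le k}\sigma^2(p_i)\ \le\ \frac{C(\log m)^{10}}{\Delta^2m^3},
$$

where the infimum is over all inputs with marginal $F_Z$ that satisfy D1.

*Proof.* For the lower bound, apply part 1 of Theorem 1 to a gap of length $\Delta$. Here $\Delta\le1/2$ and $\Delta^{-1}\le\Delta^2m^3$. The increment of $\mathbb G$ over this gap has variance at most $4\max_i\sigma^2(p_i)$, and the bound follows.

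For the upper bound, set

$$
r=\lceil13\log m\rceil,\qquad L=\Big\lfloor\frac m{12r+2}\Big\rfloor,\qquad H=6rL,\qquad B=\lfloor\Delta L/2\rfloor-2.
$$

If $B<B_0$, then $\Delta m\le C\log m$, and the input of Theorem 2 already satisfies the bound. Assume from now on that $B\ge B_0$.

*The blocks.* Let $\zeta_t$ be i.i.d. uniform. Call $t$ a cut if $\zeta_t>\zeta_s$ whenever $0<|s-t|\le L$. Every block has length greater than $L$. Call a block long if its length exceeds $H$, and short otherwise.

Among $3L$ consecutive sites, the maximum falls in the middle third with probability $1/3$, and it is then a cut. Using $r$ disjoint groups on each side of the origin gives

$$
P(0\text{ lies in a long block})\le2(2/3)^r\le2m^{-5}. \tag{11}
$$

*The input.* Condition on the cuts, and let $\ell_j$ be the successive block lengths. Independently for $i=1,\dots,k$, draw $(N_j^i)_j$ from Theorem 3 with means $p_i\ell_j$. Put $N_j^0=0$ and $N_j^{k+1}=\ell_j$. Since $B+2\le\Delta\ell_j/2$, the counts $N_j^i$ are nondecreasing in $i$.

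In a short block $j$, allocate the sites uniformly at random to the cells $(p_i,p_{i+1})$, giving $N_j^{i+1}-N_j^i$ sites to cell $i$. Draw each $U_t$ independently and uniformly from its cell. In long blocks, ignore the counts and use independent uniform variables on $(0,1)$.

The counts have the exact means, so each $U_t$ is uniform given the cuts. By property 3 of Theorem 3, the construction commutes with translations. Hence $(U_t)$ is stationary.

*The range of dependence.* Every short block meeting $(-\infty,0]$ has its right cut before $H$. Every short block meeting $(m,\infty)$ has its left cut after $m-H$. Since $m\ge2H+2L$, at least one block separates these two families. By one-dependence, $(U_t)_{t\le0}$ and $(U_t)_{t>m}$ are conditionally independent given the cuts.

By one-dependence and property 3, the conditional law of $(U_t)_{t\le0}$ depends only on the positions of the first family of blocks. It is therefore a function of $(\zeta_t)_{t<H+L}$. In the same way, the conditional law of $(U_t)_{t>m}$ is a function of $(\zeta_t)_{t>m-H-L}$. These two sets of variables are independent, so the two halves of the input are independent unconditionally. Thus D1 holds.

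*The variance.* Fix $i$ and let $S_n=\sum_{t=1}^n\mathbf 1_{U_t\le p_i}$. Its conditional mean given the cuts is $np_i$, so its variance is the expected conditional variance. Discard the at most two short blocks that meet $[1,n]$ without being contained in it. They contribute at most $2H$ to $S_n$ and do not affect $\lim\operatorname{Var}(S_n)/n$.

Let $K_n$ be the number of sites of $[1,n]$ in long blocks. The remaining short blocks number at most $n/L$, and they form at most $K_n+1$ runs, which are conditionally independent. By property 2 of Theorem 3, the conditional variance is at most

$$
K_n+(K_n+1)B^2+\frac{Cn(\log B)^7}{LB^2}.
$$

Take expectations, divide by $n$ and use (11). Since $\Delta L/4\le B\le m$ and $L\ge cm/\log m$,

$$
\sigma^2(p_i)\le2m^{-5}(B^2+1)+\frac{C(\log B)^7}{LB^2}\le\frac{C(\log m)^{10}}{\Delta^2m^3}.\qquad∎
$$

**Remark 1.** Take the single level $p_1=1/2$ and let $m$ be large. The input just constructed is $m$-dependent. By part 2 of Theorem 1, a block factor needs order at least $cm^3/(\log m)^{10}$ to give the sample median the same asymptotic accuracy.

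**Remark 2.** The constants in this section are very large. Theorem 4 identifies the exponent, and we do not claim that the construction improves on Theorem 2 for moderate $m$.

## 5 Conclusion

We have studied how much a stationary $m$-dependent input can improve the estimator (1) of a smooth transfer function. At a fixed point, the smallest variance for block factors has order $m^{-1}$, and a normal moving average attains this order at the median. For general $m$-dependent inputs, the smallest variance is $m^{-3}$ up to logarithmic factors. For quantile levels with spacing $\Delta\ge1/m$, it is $\Delta^{-2}m^{-3}$ in the same sense. The polynomial advantage over block factors thus disappears at spacing $1/m$, and it is absent for confidence bands.

Two logarithmic gaps remain. We do not know whether the factor $(\log m)^{10}$ in Theorem 4 can be removed. Nor do we know whether a general $m$-dependent input can give a band of smaller order than $\sqrt{\log m/m}$.
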